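# Divisibility and the Cost of Exhaustive Service in Multi-robot Scheduling Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ robots serving $N>M$ locations with independent Bernoulli($p$) arrivals, unit service times, one-slot travel, and at most one robot per location. We fix $M$ and $N$ and let the spare capacity $\varepsilon=M-Np$ tend to zero. The minimum long-run average backlog over all policies is $\gamma/\varepsilon+O(\varepsilon^{-2/3})$, where $\gamma=M(N-M)(N+1)/(2N)$, and an explicit equal-headway policy attains it. Whether exhaustive service can do as well depends on arithmetic. If $M$ divides $N$, Exhaustive-Serve-Longest (ESL) is optimal up to a relative error $O(\varepsilon^{1/5})$. Otherwise every exhaustive policy, however it routes or idles, has relative excess at least of order $\log^{-3}(1/\varepsilon)$. If in addition $M$ and $N$ are coprime, every exhaustive policy loses a constant factor. For $N=M+1$, the limiting factor for ESL is exactly $(2M+1)/(M+2)$.

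## I. INTRODUCTION

A robot that serves tasks at several locations loses capacity whenever it travels. The usual remedy is exhaustive service: finish the local work before moving. Our goal is to find the best performance that a heavily loaded fleet can achieve, and to decide when exhaustive service achieves it.

For one server the remedy is well founded. Hofri and Ross [3] treat two queues with setup times. Liu, Nain and Towsley [4] prove optimality properties of exhaustive service and longest-queue routing in symmetric polling systems. Single-server limits and controls have been studied in heavy traffic [5], [6] and for large switchover times [7]. For several servers, the available results include exact analyses of coupled servers [8] and stability conditions [9].

Merati and Castañón [1] introduced the fleet model used here and proposed ESL. They state that exhaustive service and ESL are optimal under symmetric arrivals for every discount factor. Their subsequent work on learning [2] restricts the search to exhaustive policies for this reason.

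Deterministic flow models give a reason for caution. Chase, Serrano and Ramadge [10] showed that their switched server system is typically periodic, whereas their switched arrival system is chaotic. The latter is the fluid model of ESL with $N=M+1$. Its invariant measure is known [10], [11], and its chaos can be controlled [12]. These works do not address stochastic backlog or compare against all policies.

In this work, we find the optimal heavy-traffic backlog of the symmetric model for every $M<N$, together with a policy attaining it. We show that ESL comes within a polynomially small relative error of this optimum exactly when $M$ divides $N$. When $M\ge2$ is coprime to $N$, no exhaustive policy attains even the leading constant. With two robots and three locations, ESL holds 25% more tasks than necessary in the limit. The optimality statement of [1] therefore fails in general, although it is asymptotically correct for the fleet sizes simulated there. Theorem 6 collects the results.

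Several tools are borrowed. The lower bound combines the sawtooth argument of lot scheduling, as in [13], with the drift method [14]. The optimal policy uses McNaughton's wrap-around rule [15]. The obstruction to exhaustive service uses a monotone indefinite quadratic form, as in hyperbolic dynamics [16], and a counting argument in the spirit of the data-rate theorem [17].

## II. PROBLEM FORMULATION

### A. System description

We use the model of [1], with $1\le M<N$. Location $i$ holds $x_i(t)$ tasks at the start of slot $t$. It receives $a_i(t)\sim\text{Bernoulli}(p)$ tasks at the end of the slot, independently over $i$ and $t$. The robots occupy a set $S(t)$ of $M$ distinct locations. In each slot a robot serves one task at its location, idles, or travels to any other location. Write

$$K=N-M,\qquad q=1-p,\qquad \varepsilon=M-Np>0,\qquad X(t)=\sum_i x_i(t).$$

Policies may be randomized and may depend on the history. A policy is **exhaustive** if every robot at a nonempty location serves.

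**ESL** is the following exhaustive policy. Robots at empty locations act in order of index. Each goes to a longest nonempty location that is neither occupied nor already chosen, with ties broken by index, and idles if there is none.

### B. State dynamics

A location is *entered* in slot $t$ if it lies in $S(t+1)\setminus S(t)$, and *vacated* if it lies in $S(t)\setminus S(t+1)$. Let $U(t)$ be the number of robots that do not serve. Let $I(t)$ be the number of unserved locations in $S(t)\cap S(t+1)$. Then $U-I$ locations are entered, and

$$X(t+1)-X(t)=U(t)-\varepsilon+\sum_i(a_i(t)-p).\tag{1}$$

### C. Performance criterion

For a fixed initial state, let $J(\pi)$ and $\underline J(\pi)$ be the upper and lower limits of $H^{-1}\sum_{t<H}\mathbb E^\pi X(t)$ as $H\to\infty$. Put $J^*=\inf_\pi J(\pi)$ and

$$\gamma=\frac{MK}{2}+\frac{MK}{2N},\qquad\text{so that}\qquad N(N+1)pq=2\gamma+O(\varepsilon).$$

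Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$ may change from line to line and depend only on $M,N$ unless stated otherwise.

## III. OPTIMAL BACKLOG AND EQUAL-HEADWAY CONTROL

We first prove a lower bound whose remainder measures departures from an ideal schedule. In that schedule each queue rises to twice the average queue length and is then cleared.

Let $h=2X/N+h_0$, where $h_0\ge4$ is a constant chosen below. Define

$$\rho(t)=\frac1h+hI+\frac1h\sum_i(x_i-h)^++\frac1h\sum_{j\text{ entered}}\big((h-x_j)^+\big)^2,$$

$$\hat\rho(t)=\rho(t)\mathbf 1\{X(t)\le2\varepsilon^{-2}\}+\mathbf 1\{X(t)>\varepsilon^{-2}\}.$$

**Proposition 1.** *Every policy satisfies*

$$\varepsilon\underline J\ \ge\ \gamma-C\varepsilon+c\,\liminf_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\hat\rho(t).$$

*Proof.* Put $y_i=(h-x_i)^+$ and

$$\Psi=\frac1h\sum_i\Big[p\,y_i^2+\mathbf 1\{i\notin S\}(h^2-y_i^2)\Big].$$

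For fixed $S$, this function of $(x,h)$ has bounded first derivatives with local Lipschitz constant $C/h$. These bounds do not depend on $h_0$.

Update $S$ first and $x$ second. Entering $j$ changes $\Psi$ by $-h+y_j^2/h$, and vacating a location does not decrease $\Psi$. In the second update, $x_i$ has mean increment $p-\mathbf 1\{i\in S(t+1)\}$, except at $U$ locations. The mean increment of $h$ is $2(U-\varepsilon)/N$. Apart from these exceptions, each location, occupied or not, contributes $2pq\,y_i/h$ to first order. Since $\sum_i y_i=N(h+h_0)/2+\sum_i(x_i-h)^+$, we obtain, given the state and action,

$$\mathbb E\Delta\Psi\ge Npq\Big(1+\frac{h_0}h\Big)-h(U-I)+\frac1h\sum_{j\text{ entered}}y_j^2+\frac{2pq}h\sum_i(x_i-h)^+-C\Big(U+\varepsilon+\frac1h\Big).$$

Choose $h_0$ with $Npq\,h_0\ge C+1$. By (1), $\mathbb E\Delta X^2\ge2X(U-\varepsilon)+Npq$, and $2X=N(h-h_0)$. Let $G=X^2+N\Psi+C_1X$, with $C_1$ large enough to absorb the constant multiples of $U$. Then

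$$\mathbb E\Delta G+2\varepsilon X\ge2\gamma-C\varepsilon+c\rho.$$

To avoid assuming second moments, we truncate. Let $\phi(0)=0$, and let $\phi'$ equal $1$ on $[0,R]$, decrease linearly to $0$ on $[R,2R]$, and vanish afterwards. We have $X^2\le G\le C(1+X^2)$ and $|\Delta G|\le C(1+X)$. Replacing $G$ by $\phi(G)$ therefore costs at most $C\mathbf 1\{X\ge c\sqrt R\}$, if $\rho$ is retained only for $X\le2\varepsilon^{-2}$. For large $R$ this error is at most $\varepsilon^2X$, and so is $\mathbf 1\{X>\varepsilon^{-2}\}$. Thus

$$\mathbb E\Delta\phi(G)+2(\varepsilon+\varepsilon^2)X\ge2\gamma-C\varepsilon+c\hat\rho.$$

Average over time and use that $\phi$ is bounded. ∎

The upper bounds use the following form of the drift criterion.

**Lemma 2.** *Cut time into frames. Suppose the length $T$ of each frame is known at its start and is at most $C(1+X)$, where $X$ is the backlog then. Let $V\ge0$ be a function of the state, and let $m\ge1$, $a>0$, $g\ge0$. If every frame satisfies, given the past,*

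$$\mathbb E\Big[\Delta V+a\sum_{t\in\text{frame}}X(t)^m\Big]\le gT,$$

*then $\limsup_H H^{-1}\sum_{t<H}\mathbb EX(t)^m\le g/a$.*

*Proof.* Sum over the frames starting before $H$, and let $T_H$ be the length of the last one. The expected total of $aX(t)^m$ over these frames is at most $V(0)+g(H+\mathbb ET_H)$. The backlog falls by at most $M$ per slot, so the last frame alone has $\sum X(t)^m\ge cT_H^2-C$. Hence $\mathbb ET_H=O(\sqrt H)$, and the claim follows. ∎

We now construct the **Equal-Headway (EH)** policy. For a multiple $T$ of $2N$, consider a circular track of length $MT$ with marks

$$B_i=\frac{iMT}N-\frac T{2N},\qquad i=0,\dots,N.$$

Location $i$ owns the arc $[B_{i-1},B_i)$. In slot $s=0,\dots,T-1$ of a *tour*, robot $r=0,\dots,M-1$ is at the owner of position $rT+s$. At the last position of an arc it travels to the next location. At other positions it serves if it can.

Arcs are shorter than $T$, so robots never collide. Every mark is at distance at least $T/(2N)$ from the multiples of $T$. Hence, even if the marks are shifted by less than this distance, every tour starts and ends at the same set of locations and makes exactly $N$ moves. We move to that set in the first slot and relabel the robots between tours.

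Let $z_i(s)$ be the $T$-periodic sawtooth with minimum zero whose slope is $-K/N$ for $s\in[B_{i-1},B_i)\bmod T$ and $M/N$ otherwise. Then $z_i(0)=Tu_i$ with constants $u_i>0$. The sum of the sawteeth is constant, so averaging gives $\sum_i u_i=\kappa:=MK/(2N)$.

Fix a large constant $X_0$. For $X\ge X_0$ put $\eta(X)=X^{-1/3}+\varepsilon^{1/2}$. Let $T(X)$ be the largest multiple of $2N$ with $\kappa T\le X-N\eta X$, and define the target

$$\xi_i(X)=T(X)u_i+\frac{X-\kappa T(X)}N.$$

A state is *balanced* if $X\ge X_0$ and $|x_i-\xi_i(X)|\le\eta^{6/5}X$ for all $i$. Each frame of EH is as follows.

1. In a balanced state, run a tour of length $T(X)$, with $B_i$ shifted by the nearest integer to $\sum_{j\le i}(x_j-\xi_j(X))$.
2. Otherwise put $\tilde X=C_2(X+X_0)$, with $C_2$ so large that $T(\tilde X)u_i\ge X$ for all $i$. Run an unshifted tour of length $T(\tilde X)$, then idle for $\lfloor\eta(\tilde X)\tilde X/p\rfloor$ slots.

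**Proposition 3.** $J(\mathrm{EH})\le\gamma/\varepsilon+C\varepsilon^{-2/3}$.

*Proof.* Set $\tilde X=X$ in a balanced frame, and write $\eta=\eta(\tilde X)$. By Hoeffding's inequality, with probability at least $1-Ce^{-c\tilde X^{1/6}}$, all centered partial sums of arrivals in the frame are at most $\eta^{5/4}\tilde X$ in size. On this event, since $\varepsilon\le\eta^2$, the frame ends in a state

$$x'=\xi(\tilde X)+O(\eta^{5/4}\tilde X).\tag{2}$$

Indeed, in a balanced frame each queue stays within $O(\eta^{6/5}X)$ of $z_i(s)+\eta X$. So no queue empties, and the shifts cancel the initial deviations. In an unbalanced frame, the fluid path of queue $i$ starts below $z_i$ and joins it when $z_i$ reaches zero. Then (2) follows from the Lipschitz property of one-dimensional reflection.

We have $|\xi(X)-\xi(X')|\le C(1+|X-X'|)$. Thus (2) implies that $x'$ is balanced unless its total $X'$ is below $X_0$. After either kind of frame, therefore,

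$$\mathbb E\big[(X'+X_0)^2\mathbf 1\{x'\text{ unbalanced}\}\big]\le C.$$

In a balanced frame, $\sum_tU(t)=N$ outside the exceptional event. By (1),

$$\mathbb E\Delta X^2\le2X(N-\varepsilon T)+NpqT+\varepsilon^2T^2+C,\qquad \mathbb E\sum_{t\in\text{frame}}X(t)\le T(X+N)+C.$$

Now use $2NX=MKT+O(T^{2/3}+\varepsilon^{1/2}T)$ and $T^{2/3}\le\varepsilon^{1/3}T+\varepsilon^{-2/3}$. With $a=2\varepsilon(1-C\varepsilon)$,

$$\mathbb E\Big[\Delta X^2+a\sum_{t\in\text{frame}}X(t)\Big]\le(2\gamma+C\varepsilon^{1/3})T+C\varepsilon^{-2/3}.$$

In an unbalanced frame, the left side is at most $C(X+X_0)^2$. Every frame of length $T$ has $\mathbb E\Delta X\ge N-\varepsilon T$. Lemma 2 therefore applies with $g=2\gamma+C\varepsilon^{1/3}$ to

$$V=(X-C_4\varepsilon^{-2/3})^2+C_3(X+X_0)^2\mathbf 1\{\text{unbalanced}\},$$

where $C_3$ and then $C_4$ are chosen large. ∎

## IV. EXHAUSTIVE SERVICE AND DIVISIBILITY

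EH corrects random fluctuations by changing departure times slightly. An exhaustive robot cannot leave early, and it wastes capacity if it stays late. The next two propositions show when this matters. Their proofs are in the Appendix.

**Proposition 4.** *If $M\mid N$, then $J(\mathrm{ESL})\le\gamma/\varepsilon+C\varepsilon^{-4/5}$. If $N=M+1$, then $\varepsilon J(\mathrm{ESL})\to M(2M+1)/(2N)$.*

**Proposition 5.** *Suppose $M\nmid N$. There are constants $B,X_1,c_0>0$ with the following property. Start any exhaustive policy with backlog $X\in[X_1,\varepsilon^{-2}]$, and put $H=\lceil BX\log X\rceil$. With probability at least $1/2$,*

$$\sum_{t<2H}\rho(t)\mathbf 1\{X(t)\le2X\}\ge\theta H,$$

*where $\theta=c_0$ if $\gcd(M,N)=1$, and $\theta=c_0/\log^3X$ otherwise.*

The arithmetic enters through one polynomial. Let $M',K',N'$ be $M,K,N$ divided by $\gcd(M,N)$. Perturbations of the ideal schedule under exhaustive service are governed by $qz^{N'}-z^{K'}+p$.

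If $M\nmid N$, this polynomial has a root $\zeta$ with $|\zeta|\ge1+c$. To see this, take $p=M/N$. The derivative is then $K'z^{K'-1}(z^{M'}-1)$, which vanishes at $\omega=e^{2\pi i/M'}$. The polynomial equals $p(1-\omega^{K'})$ there, and this is nonzero because $M'\ge2$ and $\gcd(K',M')=1$. If all roots lay in the closed unit disc, the Gauss–Lucas theorem would force $\omega$ to be a root. So some root lies outside the disc, and it persists for small $\varepsilon$.

**Theorem 6.** *Fix $1\le M<N$. As $\varepsilon=M-Np\downarrow0$, the following hold from any initial state.*

1. *Both $J^*$ and $J(\mathrm{EH})$ lie between $\gamma/\varepsilon-C$ and $\gamma/\varepsilon+C\varepsilon^{-2/3}$.*
2. *If $M\mid N$, then $J(\mathrm{ESL})/J^*\le1+C\varepsilon^{1/5}$.*
3. *If $M\nmid N$, every exhaustive policy has $\underline J/J^*\ge1+c/\log^3(1/\varepsilon)$.*
4. *If $M\ge2$ and $\gcd(M,N)=1$, every exhaustive policy has $\underline J/J^*\ge1+c$.*
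5. *If $N=M+1$, then $J(\mathrm{ESL})/J^*\to(2M+1)/(M+2)$.*

*Proof.* Part 1 follows from Propositions 1 and 3. Parts 2 and 5 then follow from Proposition 4.

For parts 3 and 4, cut time into frames. When $X\in[X_1,\varepsilon^{-2}]$, use a frame of $2H$ slots as in Proposition 5. Otherwise use a single slot, in which $\hat\rho\ge c$. For fixed $\varepsilon$ these frames have bounded length. The lower average of $\mathbb E\hat\rho$ is therefore at least $c/\log^3(1/\varepsilon)$, and at least $c$ in the coprime case. Apply Proposition 1 and part 1. ∎

**Corollary 6.1.** *If $M$ is prime, ESL is asymptotically optimal in heavy traffic if and only if $M\mid N$. The same criterion decides whether any family of exhaustive policies is asymptotically optimal.*

*Proof.* A prime $M$ either divides $N$ or is coprime to it. ∎

**Corollary 6.2.** *Suppose $M\nmid N$. Fix a sufficiently small $\varepsilon$ and an initial state. For all discount factors $\beta$ close enough to one, no exhaustive policy minimizes $\mathbb E\sum_t\beta^tX(t)$.*

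*Proof.* The proofs of the lower bounds apply to the average over any horizon $n$, with an error $O(1/n)$ that depends on $\varepsilon$ but not on the policy. The discounted cost times $1-\beta$ is a weighted mean of these averages, and its weights move to large $n$ as $\beta\uparrow1$. Hence EH eventually beats all exhaustive policies. ∎

## V. COMPARISON WITH REPORTED EXPERIMENTS

The simulations in [1] use $(M,N)=(2,6)$ and $(3,6)$. The two large symmetric benchmarks in [2] use $(6,36)$ and $(12,60)$. In all four cases $M$ divides $N$, so Theorem 6 is consistent with the good performance of ESL reported there.

The leading term of $J^*$ can also be written as $N(N+1)pq/(2\varepsilon)$. At load $0.8$ this equals $10.27$ for $(2,6)$ and $8.40$ for $(3,6)$. The tables of [1] give mean total backlogs of $9.74$ and $8.71$. We ran no new simulations.

## VI. CONCLUSIONS

Equal headways attain the optimal heavy-traffic backlog for every symmetric system with $M<N$. ESL does so when $M$ divides $N$. When $M\ge2$ is coprime to $N$, no exhaustive policy does, and for $N=M+1$ the limiting loss factor of ESL approaches two as $M$ grows. A design or learning method that enforces exhaustive service can therefore exclude every asymptotically optimal policy.

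One case is not fully resolved. When $1<\gcd(M,N)<M$, we prove a logarithmic lower bound on the relative loss but do not determine whether the loss stays bounded away from zero. Unequal arrival rates and travel times are also not covered.

## VII. APPENDIX

### A. Stationary estimates for ESL

Call each non-serving action of a robot an *event*. The $K$ locations not assigned to robots form the *pool*. At an event, the robot adds its empty location to the pool and takes a longest member. It takes its own location back if all members are empty.

**Lemma 7.** *Let $H\ge3$ and $L\ge1$. Suppose that, in an interval of at most $H$ slots, every location receives at least $(p-q/(4N))\tau$ arrivals in any $\tau\ge L$ consecutive slots. Then a subinterval in which some robot has no event contains at most $CL\log^{M-1}H$ events. The same bound holds for a subinterval of $\lceil X(t)/N\rceil$ slots starting at $t$.*

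*Proof.* For $m<M$, let $F(m)$ be the largest number of events in a subinterval where some $M-m$ robots have none. Thus $F(0)=0$.

Let such a subinterval start at $s$. The $N-M+m$ locations not held by those robots are served by at most $m$ robots. At time $t\ge s+L$ they hold at least

$$\big[(M-m)q-\varepsilon-q/4\big](t-s)\ge q(t-s)/2$$

tasks. One of them therefore holds $y\ge q(t-s)/(2N)$ tasks.

If it is occupied, its robot has no event for $y$ slots. If not, the next event sends a robot to a location with at least $y$ tasks, and that robot then has no event for $y$ slots. In either case, the part of the subinterval in $[t,t+y)$ contains at most $M+F(m-1)$ events. Hence

$$F(m)\le ML+C\log H\,\big(M+F(m-1)\big).$$

This proves the first claim. For the second, apply the same two cases to a longest queue at time $t$. ∎

Use frames of length $\max(1,\lceil X/N\rceil)$ and take $L=\log^2(X+3)$. The hypothesis of Lemma 7 fails with probability smaller than any power of $1/X$. For each fixed $m$ and small $\varepsilon$, Taylor's formula and (1) give

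$$\mathbb E\Delta X^{m+1}\le-c\varepsilon X^{m+1}+C_m\big(X^m\log^C(X+3)+1\big).$$

Fix a small $\delta>0$. Lemma 2 then bounds the long-run average of $\mathbb EX^m$ by $C_{m,\delta}\,\varepsilon^{-m(1+\delta/2)}$. By tightness and uniform integrability, $J(\mathrm{ESL})$ is the mean of $X$ under a stationary law satisfying these moment bounds.

We work with the corresponding two-sided stationary process. Equation (1) gives $\mathbb EU=\varepsilon$, and so $\mathbb EU^2\le M\varepsilon$. The identity $\mathbb E\Delta X^2=0$ then gives

$$\varepsilon\,\mathbb EX=\mathbb E[XU]+\frac{MK}{2N}+O(\varepsilon).\tag{3}$$

Put $H=\lceil\varepsilon^{-5}\rceil$. Let $\mathcal G$ be the event that, throughout $[-H,2H]$, we have $X\le\varepsilon^{-1-\delta}$ and the centered arrivals at each location in any $\tau$ consecutive slots are at most $\varepsilon^{-\delta}\sqrt\tau$ in size. Taking $m$ large gives $\mathbb P(\mathcal G^c)\le\varepsilon^{100}$, so the complement contributes negligibly to the expectations below. In Parts A–C, pathwise statements are made on $\mathcal G$, and $\tilde O$ hides a factor $C\varepsilon^{-C\delta}$.

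Number the events in order. Event $n$ occurs in slot $t_n$ and selects a queue of length $\ell_n$. The same robot has its next event in slot $f_n=t_n+\sigma_n$, and we call $[t_n,f_n]$ a *visit*. The duration $\sigma_n$ is the waiting time for $\ell_n+1$ arrival-free slots at the selected location.

All visits and all gaps between events have length $\tilde O(\varepsilon^{-1})$. Each visit contains $\tilde O(1)$ events, by Lemma 7. By (1), there are $\tilde O(\varepsilon H)$ events in $[0,H)$. Sums over $n$ refer to these events, so

$$H\,\mathbb E[XU]=\mathbb E\sum_nX(t_n).\tag{4}$$

Between events, each queue in the pool grows by $p$ times the gap, up to $\tilde O(\varepsilon^{-1/2})$. The same is therefore true of their order statistics. An event inserts a zero and removes the maximum. By induction on $j$, the $K+1$ pool lengths at event $n$, in increasing order, are

$$p(t_n-t_{n-j})+\tilde O(\varepsilon^{-1/2}),\qquad j=0,\dots,K.\tag{5}$$

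In particular,

$$q\sigma_n=\ell_n+\tilde O(\varepsilon^{-1/2})=p(t_n-t_{n-K})+\tilde O(\varepsilon^{-1/2}).\tag{6}$$

### B. Proof of Proposition 4 when $M\mid N$

Put $o_n=|f_n-t_{n+M}|$. This vanishes if visits end in the order in which they begin.

Just after event $n$, a robot whose visit ends at $f$ has $q(f-t_n)+\tilde O(\varepsilon^{-1/2})$ tasks. The $M$ pending end times are the $M$ largest among the latest $\tilde O(1)$ values $f_m$ with $m\le n$. Their sum exceeds $\sum_{j=1}^Mt_{n+j}$ by at most the sum of the corresponding $o_m$.

Add the pool lengths from (5), and use $\sum_n(t_{n+j}-t_n)=jH+\tilde O(\varepsilon^{-1})$. This gives

$$\sum_nX(t_n)\le\frac H2\big[qM(M+1)+pK(K-1)\big]+\tilde O\Big(\varepsilon^{1/2}H+\sum_no_n\Big).$$

The bracket equals $MK+O(\varepsilon)$. By (3) and (4), with $\delta$ small, it suffices to prove

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_no_n\Big]=\tilde O(\varepsilon^{1/4}H).\tag{7}$$

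Write $K=kM$ and $v_n=t_{n+M}-t_n$, so that $o_n=|\sigma_n-v_n|$. Since $p/q=1/k+O(\varepsilon)$, equation (6) becomes

$$\sigma_n=\frac1k\sum_{j=1}^kv_{n-jM}+\tilde O(\varepsilon^{-1/2}).\tag{8}$$

**(i) The case $k\ge2$.** Suppose $j$ events lie between two nonintegral times $s<s'$. At least $(M-j)^+$ visits contain both times, while exactly $(M-j)^+$ of the intervals $[t_n,t_{n+M}]$ do. Integrating over $s,s'$ gives

$$\sum_nv_n^2\le\sum_n\sigma_n^2+\tilde O(\varepsilon^{-2}).$$

Insert (8) and use the identity

$$\Big(\frac1k\sum_jb_j\Big)^2=\frac1k\sum_jb_j^2-\frac1{k^2}\sum_{i<j}(b_i-b_j)^2.$$

We obtain $\sum_n(v_n-v_{n-M})^2=\tilde O(\varepsilon^{-1/2}H)$. By Cauchy–Schwarz, $\sum_n|v_n-v_{n-M}|=\tilde O(\varepsilon^{1/4}H)$. Now (8) gives (7).

**(ii) The case $k=1$.** Among events $n+1,\dots,n+M$, at least one ends a visit that began at one of the events $n,\dots,n+M-1$. With $e_n=(f_n-f_{n+1})^+$, it follows that

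$$(f_n-t_{n+M})^+\le e_n+\dots+e_{n+M-2}.$$

Both $\sum_n\sigma_n$ and $\sum_nv_n$ equal $MH+\tilde O(\varepsilon^{-1})$. So it suffices to prove (7) with $e_n$ in place of $o_n$. If $e_n>0$, events $n$ and $n+1$ belong to different robots. Put $\lambda=\varepsilon^{-1/4}$ and split according to the gap between these events.

*Gaps greater than $\lambda$.* Let $\Phi$ be the minimum of $\sum(x_i+x_j)^2$ over pairings of occupied locations $i$ with unoccupied locations $j$. Pairing in opposite orders of length is optimal. We can therefore choose an optimal pairing in which every robot that moves goes to its partner.

Keep this pairing for one slot, and let $D(t)\ge0$ be the decrease obtained by then reoptimizing. Since $2p\le1$,

$$\mathbb E\big[\Delta\Phi+D(t)\big]\le C+2\,\mathbb E\sum_{n:\,t_n=t}\ell_n\le C+2M.$$

The last step holds because a robot serves the $\ell_n$ selected tasks before its next event. Stationarity gives $\mathbb ED\le C$.

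Suppose $e_n>0$ and $t_{n+1}-t_n>\lambda$. After slot $t_{n+1}$, the robot of event $n$ has $qe_n+\tilde O(\varepsilon^{-1/2})$ more tasks than the robot of event $n+1$. Its partner holds at least $c\lambda$ tasks, whereas the other partner holds at most one. Exchanging these partners shows that

$$D(t_{n+1})\ge c\lambda\big(qe_n-\tilde O(\varepsilon^{-1/2})\big).$$

Such $n$ thus contribute $\tilde O(H/\lambda+\varepsilon^{1/2}H)$ in expectation.

*Gaps at most $\lambda$.* Let $m$ be the previous event of the robot of event $n$, so that $f_m=t_n$. By (6),

$$e_n\le\sigma_n\le C\ell_m+\tilde O(\varepsilon^{-1/2}).$$

Condition on the history at event $m$ and on all arrivals at the other locations. Consider the modified run in which this robot stays at its selected location forever. The events of the other robots in that run are fixed by the conditioning. The two runs agree before event $n$. So on $\mathcal G$, if event $n+1$ belongs to another robot, $t_{n+1}$ is one of the first $\tilde O(1)$ of these fixed times.

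The negative binomial variable $\sigma_m$ has point probabilities at most $C(\ell_m+1)^{-1/2}$. The conditional probability that $\mathcal G$ holds, $e_n>0$ and $t_{n+1}-t_n\le\lambda$ is therefore $\tilde O(\lambda(\ell_m+1)^{-1/2})$. Each event $m$ contributes $\tilde O(\lambda\varepsilon^{-1/2})$ in expectation, and the expected number of events in $[-H,H)$ is $2\varepsilon H$. This proves (7). ∎

### C. Proof of Proposition 4 when $N=M+1$

Let $z_r$ be the number of arrival-free slots that robot $r$ needs before its next event. Let $y$ be the length of the single pool queue. In each slot, independently, every $z_r$ falls by one with probability $q$, and $y$ rises by one with probability $p$. An event of robot $r$ replaces $(z_r,y)=(0,y)$ by $(y+1,0)$. Thus $z$ describes the state just after an event.

Let $P_r(z,z')$ be the probability that the next event belongs to $r$ and results in $z'$. Put $\mu(z)=q^{\#\{l:z_l=0\}}$. We claim that

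$$\sum_z\mu(z)P_r(z,z')\le\frac qp\,\mu(z').\tag{9}$$

Just before that event, $y=z'_r-1$ and the vector is $z''$, obtained from $z'$ by setting coordinate $r$ to zero. Suppose $\tau\ge1$ slots have elapsed, so that $\mu(z)=1$. Summing over the starting value of coordinate $l$ gives a factor at most $1$. If $z''_l=0$, the factor is at most $q$, since the last slot must be arrival-free there. The contribution of $\tau$ is therefore at most $\mu(z'')\,\mathbb P(\mathrm{Bin}(\tau,p)=y)$. This bound also holds for $\tau=0$. Since $\sum_{\tau\ge0}\mathbb P(\mathrm{Bin}(\tau,p)=y)=1/p$ and $\mu(z'')=q\mu(z')$, inequality (9) follows.

Consider a group of $n=\lceil\varepsilon^{-1/4}\rceil$ consecutive events, with robots $r_1,\dots,r_n$ and resulting states $z^1,\dots,z^n$. Since $Mq/p=1+O(\varepsilon)$, iterating (9) shows that each value of $(r_1,\dots,r_n,z^n)$ has probability at most $CM^{-n}$, given the starting state.

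Define $(A_rz)_r=z_r/M$ and $(A_rz)_l=z_l+z_r/M$ for $l\ne r$. These matrices are column-stochastic. On $\mathcal G$,

$$z^{j-1}=A_{r_j}z^j+\tilde O(\varepsilon^{-1/2}),\qquad p(t_j-t_{j-1})=z^j_{r_j}+\tilde O(\varepsilon^{-1/2}).$$

Put $\hat z^n=z^n$, $\hat z^{j-1}=A_{r_j}\hat z^j$ and $s=\sum_lz^n_l$. Then $z^j-\hat z^j$ and $X(t_j)-s$ are both $\tilde O(\varepsilon^{-3/4})$.

Fix $z^n$. If the $r_j$ were independent and uniform, the variables $\hat z^j_{r_j}-s/M$ would be backward martingale differences bounded by $s$. By Azuma's inequality, their sum would exceed $\varepsilon^{1/10}ns$ in size with probability at most $2\exp(-\varepsilon^{-1/20}/2)$.

The bound $CM^{-n}$ transfers this estimate to ESL. We may take a union over the polynomially many values of $z^n$ allowed by $\mathcal G$, and over all groups in $[0,H)$. Outside a negligible event, every group satisfies

$$\sum_{j=1}^nX(t_j)=Mp\,(t_n-t_0)+\tilde O(n\varepsilon^{-9/10}).$$

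Summing over groups and using (4) gives $\mathbb E[XU]=Mp+\tilde O(\varepsilon^{1/10})$. Equation (3) now yields $\varepsilon J(\mathrm{ESL})\to M^2/N+M/(2N)$. ∎

### D. Proof of Proposition 5

In this part, $\tilde O$ hides powers of $\log X$. Note that $\varepsilon\le X^{-1/2}$.

Let $\mathcal A$ be the event that the sum in the proposition is below $\theta H$ and that all centered arrival counts over subintervals of $[0,2H]$ are at most $\sqrt X\log^2X$ in size. The second condition has probability tending to one. It suffices to show that $\mathbb P(\mathcal A)\to0$ as $X\to\infty$, uniformly over exhaustive policies and initial states.

**Step 1: A small remainder forces near-periodicity.** Work on $\mathcal A$, at first only until $X(t)$ leaves $[X/2,2X]$. Call an entry *long* if it finds at least $h(t)/2$ tasks. A long entry is followed by at least $cX$ services, so there are $O(H/X)$ of them. Every other non-serving action adds at least $cX$ to the sum of $\rho$, so there are $O(\theta H/X)$ of those.

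By (1), the exit never occurs and $X(t)=X+\tilde O(\sqrt X)$. From now on, write $h=h(0)$ and $T=h/(pq)$.

Let $\delta$ be small, with $\delta\ge\log^{-2}X$. Call a slot *irregular* if some queue exceeds $(1+\delta)h$, or if an entry finds fewer than $(1-\delta)h$ tasks. An irregular slot $t\le H$ adds at least $c\delta^2X$ to the sum of $\rho$ over $[t,t+X)$. For the first kind of irregularity, this holds because a queue falls by at most one per slot.

Suppose $[s,s+mT]$ has no irregular slot. Define the *phase* of location $i$ by

$$\varphi_i=\begin{cases}s-x_i(s)/p,&i\notin S(s),\\ s+x_i(s)/q-T,&i\in S(s).\end{cases}$$

Locations are empty when vacated. Each absence therefore lasts $qT+O(\delta T)$ slots, and each stay lasts $pT+O(\delta T)$ slots. So, with error $O((j+1)\delta T)$,

$$i\text{ is vacated at the times }\varphi_i+jT\ \ (j\ge1),\qquad\text{and entered at the times }\varphi_i+(j+K/N)T.\tag{10}$$

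The entries start at $j=0$ if $i\notin S(s)$, and at $j=1$ otherwise.

**Step 2: A martingale identity.** In each slot, pair the vacated and entered locations in order of index. Call each pair $(i,j)$ a *switch*. Suppose weights $w(t)\in\mathbb R^N$ are known before the arrivals of slot $t$. Suppose also that they change only at vacated locations, and that each switch satisfies

$$w_j=q\,w_i^{\rm old}+p\,w_i^{\rm new}.\tag{11}$$

Then $\chi=\sum_i(\mathbf 1\{i\in S\}-p)w_i$ is constant. Changing the weight of an empty location does not change $w\cdot x$. On $\mathcal A$, therefore,

$$\mathcal M:=\sum_{t<H}w(t)\cdot(a(t)-p\mathbf 1)=w^{\rm final}\cdot x(H)-w^{\rm initial}\cdot x(0)+\chi H+\tilde O\big(\max_t|w(t)|\big).\tag{12}$$

We will choose rapidly decaying weights. Then (12) forces $\mathcal M$ to lie very close to a number fixed at time zero.

This is unlikely. Let $\bar w(t)$ be deterministic and put $V=\sum_{t<H}|\bar w(t)|^2$. For any predictable $w$, any real $z$ and any $\lambda\in(0,1)$,

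$$\mathbb P\Big(\sum_t|w-\bar w|^2\le\lambda^3V,\ \ |\mathcal M-z|\le\lambda\sqrt V\Big)\le C\Big(\lambda+\frac{\max_t|\bar w(t)|}{\sqrt V}\Big).\tag{13}$$

To prove (13), let $\bar{\mathcal M}$ be the sum with weights $\bar w$. Stop $\mathcal M-\bar{\mathcal M}$ just before the sum of squared weight differences exceeds $\lambda^3V$. By Chebyshev's inequality, the stopped sum exceeds $\lambda\sqrt V$ in size with probability at most $\lambda$. Now apply the Berry–Esseen theorem to $\bar{\mathcal M}$.

**Step 3: The logarithmic bound.** Take $\delta=c_1/\log X$ and $\theta=c_0/\log^3X$. The constants are chosen in the order $B,c_1,c_0$. For small $c_0$, there is no irregular slot in $[0,H]$ on $\mathcal A$.

Cut the time axis into cells of length $T/N'$, with every phase at time zero at least $T/(2N^2)$ from the cell boundaries. This is possible because there are only $N$ phases. For small $c_1$, all errors in (10) are below this margin.

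Let $m_i=O(1)$ be the index of the cell containing $\varphi_i$. Let $n_i(t)$ count the times $i$ has been vacated through slot $t$. With the root $\zeta$ from Section IV, set

$$w_i(t)=\zeta^{-m_i-N'n_i(t)}.$$

At a switch in cell $m$, we have $w_i^{\rm old}=\zeta^{N'-m}$, $w_i^{\rm new}=\zeta^{-m}$ and $w_j=\zeta^{K'-m}$. Thus (11) holds. For large $B$, the final weights, and hence $\chi$, are $O(X^{-2})$. So (12) determines $\mathcal M$ to within $\tilde O(1)$.

Define $\bar w$ in the same way from the nominal times $\varphi_i+jT$. Then $\sum_t|\bar w|^2\ge cX$. By (10) and geometric decay, $\sum_t|w-\bar w|^2=O(\delta X)$. Apply (13) with $\lambda=C\delta^{1/3}$ to the real or imaginary parts, whichever gives the larger $V$. It follows that $\mathbb P(\mathcal A)\to0$.

**Step 4: In the coprime case there are few routes.** Suppose now that $\gcd(M,N)=1$. We choose constants in this order: $B$ large, an integer $m$ large, $\delta$ with $m\delta$ small, and $\theta=c_0$ small.

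Cut $[0,H)$ into $b=O(1+B\log X/m)$ blocks of $\lceil mT\rceil$ slots. A block is *regular* if it has full length and no irregular slot. By Step 1, at most $1+O(\theta H/(\delta^2X))$ blocks are not regular. Each block has $O(m)$ long entries. For small $\theta$, regular blocks therefore cover at least half of $[0,H)$, and the other blocks contain

$$n'\le b+O(m)$$

switches in total.

In a regular block, every entry coincides with a departure. By (10), for each phase $\varphi$ there is a phase within $O(\delta T)$ of $\varphi+KT/N$, modulo $T$. Since $\gcd(K,N)=1$, iteration puts a phase near each point $\varphi_1+lT/N$, $0\le l<N$. There is exactly one near each point.

Consequently, the switches in a regular block occur singly, at least $T/(2N)$ slots apart. Their list has period $N$. Any $N$ consecutive switches, viewed as edges $(i,j)$, form a cycle through all locations.

Call the list of switches $(i_k,j_k)$, $1\le k\le n$, in $[0,H)$ the *route*. On $\mathcal A$, $n$ is of order $B\log X$. A regular block has $O(m)$ possible lists. The other blocks together have at most $(N^2+1)^{n'+b}$. The number of routes occurring on $\mathcal A$ is thus at most

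$$C^m(Cm)^b\le C^mX^{CB(\log m)/m}.\tag{14}$$

**Step 5: Each route is unlikely.** Fix a route that occurs on $\mathcal A$, and one reference path in $\mathcal A$ that follows it. Let $S_k$ be the occupied set after $k$ switches.

Since $M\ge2$, we can let $w^n$ equal $+1$ and $-1$ at two locations of $S_n$, and zero elsewhere. Define $w^{n-1},\dots,w^0$ backwards by (11). Then $\chi=0$. Put

$$R_k=\sum_i(\mathbf 1\{i\in S_k\}-p)(w_i^k)^2.$$

We have $R_n=2q>0$, and (11) gives

$$R_{k-1}-R_k=pq\,|w^{k-1}-w^k|^2.\tag{15}$$

So $R_k$ is positive and nonincreasing. By Cauchy–Schwarz, $R_k\le|w^k|^2\le CnR_k$. Also $|w^k|\ge c|w^{k-1}|$, by (11). Rescale the weights so that $R_0=1$.

Suppose switches $k+1,\dots,k+N$ lie in one regular block. Their edges connect all locations. By (11), the weight difference across each edge is $p$ times the change of weight at that switch. Hence (15) gives

$$(\max_iw_i^k-\min_iw_i^k)^2\le C(R_k-R_{k+N}).$$

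Because $\chi=0$, subtracting a constant $u$ from all weights increases the quadratic form by $\varepsilon u^2$. Therefore $R_k\le N(\max_iw_i^k-\min_iw_i^k)^2$, and

$$R_{k+N}\le(1-c)R_k.\tag{16}$$

For large $B$, chosen independently of $m$, it follows that $R_n\le X^{-3}$.

On any path, let $w(t)=w^k$, where $k$ is the number of switches through slot $t$, capped at $n$. Let $\bar w$ be this process on the reference path. For paths in $\mathcal A$ that follow the route, (12) gives

$$\mathcal M=-w^0\cdot x(0)+\tilde O(1).$$

It remains to compare $w$ with $\bar w$. With $t_0=0$, the switch times of such a path satisfy

$$0=x_{i_k}(0)+\sum_{l\le k}\big(p-\mathbf 1\{i_k\in S_{l-1}\}\big)(t_l-t_{l-1})+\tilde O(\sqrt X).$$

The coefficient of $t_k$ is $-q$. By induction, $t_k$ differs from its reference value by at most $C^k\tilde O(\sqrt X)$. This is $\tilde O(X^{3/4})$ for $k\le k_1=\lfloor c_2\log X\rfloor$, where $c_2$ is a small constant independent of $m$.

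For large $m$ and $X$, both $b$ and $n'$ are small fractions of $k_1$. Then (16) gives $R_{k_1}\le X^{-4\alpha}$, for some $\alpha\in(0,1/16)$ independent of $m$. Hence

$$\sum_t|w-\bar w|^2=\tilde O(X^{3/4}+X^{1-4\alpha}).$$

On the reference path, at most $n'$ switches precede the first regular block. Thus $V\ge cXC^{-n'}\ge X^{1-\alpha/2}$ for large $m$ and $X$. Applying (13) with $\lambda=X^{-\alpha}$ shows that $\mathcal A$ occurs with this route with probability at most $CX^{-\alpha}$.

Finally, take $m$ so large that the exponent in (14) is below $\alpha/2$. A union bound over routes gives $\mathbb P(\mathcal A)\to0$. ∎

## REFERENCES

[1] M. Merati and D. Castañón, "Exhaustive-Serve-Longest control for multi-robot scheduling systems," arXiv:2509.25556, 2025.

[2] M. Merati, H. M. S. Ahmad, W. Li, and D. Castañón, "Multi-robot multi-queue control via exhaustive assignment actor-critic learning," arXiv:2604.03605, 2026.

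[3] M. Hofri and K. W. Ross, "On the optimal control of two queues with server setup times and its analysis," *SIAM J. Comput.*, vol. 16, 1987.

[4] Z. Liu, P. Nain, and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, 1992.

[5] E. G. Coffman, A. A. Puhalskii, and M. I. Reiman, "Polling systems in heavy traffic: A Bessel process limit," *Math. Oper. Res.*, vol. 23, 1998.

[6] M. I. Reiman and L. M. Wein, "Dynamic scheduling of a two-class queue with setups," *Oper. Res.*, vol. 46, 1998.

[7] Y. Hu, J. Dong, and O. Perry, "Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times," arXiv:2005.08840, 2020.

[8] S. C. Borst, "Polling systems with multiple coupled servers," *Queueing Systems*, vol. 20, 1995.

[9] D. Down, "On the stability of polling models with multiple servers," *J. Appl. Probab.*, vol. 35, 1998.

[10] C. Chase, J. Serrano, and P. J. Ramadge, "Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

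[11] T. Schürmann and I. Hoffmann, "The entropy of 'strange' billiards inside n-simplexes," *J. Phys. A*, vol. 28, 1995.

[12] T. Ushio, H. Ueda, and K. Hirai, "Controlling chaos in a switched arrival system," *Systems Control Lett.*, vol. 26, 1995.

[13] J. R. Perkins and P. R. Kumar, "Stable, distributed, real-time scheduling of flexible manufacturing/assembly/disassembly systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[14] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[15] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

[16] M. Wojtkowski, "Invariant families of cones and Lyapunov exponents," *Ergodic Theory Dynam. Systems*, vol. 5, 1985.

[17] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.
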